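# A short proof that median aggregation alleviates the lack of identification phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** False discovery rate (FDR) procedures can lose their ability to detect signals when the control level falls below a critical value $\alpha_\infty$. Zhang, Fan and Yu (2011) proved that, under mild conditions, this value does not increase when each $p$-value is replaced by the median over its neighborhood. Their proof locates a maximizer of the ratio of power to size by a case analysis and a first-order condition. This paper gives a direct proof, in which that analysis is replaced by two one-line inequalities. No maximizer is used, the distribution function of the $p$-values is never differentiated, and an assumption on the support of the null density is dropped. Short proofs are also given for their criterion for $\alpha_\infty=0$ and for a closed form of $\alpha_\infty$ at every odd neighborhood size.

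*Key words and phrases:* Criticality, false discovery rate, median filtering, $p$-value.

## 1. Introduction

In brain imaging and other applications with data on a grid, one hypothesis is tested at each of many sites, and the signals tend to occur in clusters. A multiple testing procedure should therefore benefit from combining the evidence at neighboring sites.

Benjamini and Hochberg (1995) introduced FDR control. Storey (2002) and Storey, Taylor and Siegmund (2004) developed the plug-in version considered here. Chi (2007) showed that FDR control may have a positive critical level, below which the power vanishes asymptotically; see also Neuvial (2013) for the connection with bounded likelihood ratios. Zhang, Fan and Yu (2011), hereafter ZFY, studied this effect as the "lack of identification phenomenon" (LIP). They proposed the $\mathrm{FDR}_L$ procedure, which thresholds local medians of $p$-values, and justified it by the comparison
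$$\alpha_\infty^{\mathrm{FDR}}\ge\alpha_\infty^{\mathrm{FDR}_L}$$
in their Theorem 4.5. Zhang (2014) went on to compare the median filter with the mean filter. We know of no proof of the displayed inequality other than the original one.

The aim of this paper is to simplify that proof. The results fall into three parts.

- Theorem 3.1 is the comparison theorem, with one hypothesis removed. ZFY start from the best ratio of power to size before aggregation, and must determine where it is approached. We start from the best ratio *after* aggregation and show that it bounds the original ratio at every threshold.
- Theorem 3.2 is the companion criterion for the LIP, Theorem 4.4 of ZFY.
- Corollary 1 evaluates $\alpha_\infty^{\mathrm{FDR}_L}$ in closed form, and contains the computation in Appendix C of ZFY.

We retain from ZFY the separate comparison of numerators and denominators, and the treatment of the numerators. Our Lemma 1 restates the inequalities of their Lemma 1, and is reproved here in three lines. The S-shape of the majority function that underlies it is classical [Moore and Shannon (1956)]. Theorems 4.1–4.3 of ZFY, on FDR estimation under weak dependence, are neither used nor treated.

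Section 2 recalls the two procedures, Section 3 states the results, and Section 4 compares the proofs. The Appendix contains the model conditions and all proofs.

## 2. FDR procedures and lack of identification phenomenon

### 2.1. The FDR and $\mathrm{FDR}_L$ procedures

Let $\mathcal V\subseteq\mathbb Z^d$ consist of $n$ sites. At each site $v$, a statistic $T(v)$ is used to test $\mu(v)=0$ against $\mu(v)>0$. The null sites form a set $\mathcal V_0$ and the others a set $\mathcal V_1$, with sizes $n_0,n_1$ and limiting proportions $\pi_0,\pi_1$. On $\mathcal V_j$ the statistic has distribution function $F_j$ and density $f_j$, and the $p$-value
$$p(v)=1-F_0(T(v))$$
has distribution function $G_j$. In particular, $G_0(t)=t$.

Each site has a neighborhood $N_v\ni v$ of size $k=2m-1$, and $p^*(v)$ is the median of $\{p(w):w\in N_v\}$. The FDR procedure thresholds the $p$-values, and the $\mathrm{FDR}_L$ procedure thresholds the $p^*$-values. Each takes the largest threshold $t$ at which an estimate of the false discovery rate is at most the control level. For a tuning constant $\lambda\in(0,1)$, the limiting forms of these estimates are
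$$\widehat{\mathrm{FDR}}^\infty(t)=\frac{[\pi_0(1-\lambda)+\pi_1\{1-G_1(\lambda)\}]\,t}{\{\pi_0t+\pi_1G_1(t)\}(1-\lambda)},$$
$$\widehat{\mathrm{FDR}}_L^\infty(t)=\frac{[\pi_0\{1-G_0^*(\lambda)\}+\pi_1\{1-G_1^*(\lambda)\}]\,G^{*\infty}(t)}{\{\pi_0G_0^*(t)+\pi_1G_1^*(t)\}\{1-G^{*\infty}(\lambda)\}}.$$
Here $G^{*\infty}$ is the limiting distribution function of $p^*$ at a randomly chosen null site. The function $G_j^*$ is the nonrandom almost sure limit of the empirical distribution function of the $p^*$-values on $\mathcal V_j$. As in ZFY, the definition presupposes that these limits exist.

### 2.2. Measure of the lack of identification

**Definition 1** (ZFY). The critical levels of the two procedures are
$$\alpha_\infty^{\mathrm{FDR}}=\inf_{0<t\le1}\widehat{\mathrm{FDR}}^\infty(t),\qquad \alpha_\infty^{\mathrm{FDR}_L}=\inf_{0<t\le1}\widehat{\mathrm{FDR}}_L^\infty(t).$$
Thresholds giving a zero denominator, which can occur only if $\pi_0=0$, are omitted.

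The median of $k$ independent uniform variables has the $\mathrm{Beta}(m,m)$ distribution function
$$B(t)=\kappa\int_0^t\{y(1-y)\}^{m-1}\,dy,\qquad 0\le t\le1,\tag{2.1}$$
where $\kappa$ is the normalizing constant. Under Condition M, Appendix A verifies that
$$G^{*\infty}=G_0^*=B,\qquad G_1^*=B\circ G_1.\tag{2.2}$$
Substitution in Definition 1 gives
$$\alpha_\infty^{\mathrm{FDR}}=\frac{\pi_0+\pi_1A}{\pi_0+\pi_1M},\qquad \alpha_\infty^{\mathrm{FDR}_L}=\frac{\pi_0+\pi_1A^*}{\pi_0+\pi_1M^*},\tag{2.3}$$
where
$$A=\frac{1-G_1(\lambda)}{1-\lambda},\qquad A^*=\frac{1-B(G_1(\lambda))}{1-B(\lambda)},$$
$$M=\sup_{0<t\le1}\frac{G_1(t)}{t},\qquad M^*=\sup_{0<t\le1}\frac{B(G_1(t))}{B(t)}.$$
Taking $t=1$ shows that $M,M^*\ge1$. A fraction in (2.3) is zero if its denominator is infinite.

## 3. Properties of the $\mathrm{FDR}_L$ procedure

### 3.1. Comparison of the critical levels

Theorem 3.1 shows that median aggregation does not raise the critical level.

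**Theorem 3.1.** *Assume Condition M in Appendix A, and suppose that*

(a) $1-F_0(F_1^{-1}(1/2))\le\lambda\le1/2$;

(b) $f_1(x)\le f_0(x)$ *for all* $x\le F_0^{-1}(1/2)$.

*Then $\alpha_\infty^{\mathrm{FDR}}\ge\alpha_\infty^{\mathrm{FDR}_L}$.*

**Remark 1.** ZFY also require $f_0$ to be supported in an interval, which is unnecessary here. Moreover, (b) can be omitted when $\lambda\le1/4$. This covers their default choice $\lambda=0.1$.

### 3.2. Conditions for lack of identification phenomenon

Theorem 3.2 decides from the likelihood ratio whether the LIP occurs.

**Theorem 3.2.** *Assume Condition M, and let $x_0=\inf\{x:F_0(x)=1\}\le\infty$.*

I. *If $\lim_{x\to x_0-}f_1(x)/f_0(x)=\infty$, then both critical levels are zero.*

II. *Suppose that $F_1(x_0)=1$, and that $\pi_0>0$ or $G_1(\lambda)<1$. If $\limsup_{x\to x_0-}f_1(x)/f_0(x)<\infty$, then both critical levels are positive.*

**Remark 2.** The two provisos in part II are tacit in ZFY, and both are necessary. If $F_1(x_0)<1$, then $G_1(0)>0$ and $M=M^*=\infty$. If $\pi_0=0$ and $G_1(\lambda)=1$, then both numerators in (2.3) vanish.

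In many models the gain from aggregation can be computed exactly.

**Corollary 1.** *Assume Condition M. If $G_1(t)/t\to M$ as $t\to0+$, which holds in particular when $G_1$ is concave, then*
$$\alpha_\infty^{\mathrm{FDR}_L}=\frac{\pi_0+\pi_1A^*}{\pi_0+\pi_1M^{(k+1)/2}}.$$

### 3.3. An illustrative example

Let $F_0$ be a unit exponential distribution, centered or not, and let $F_1$ be its shift by $C>0$. Then $G_1(t)=\min(e^Ct,1)$ is concave, so $M=e^C$ and $M^*=e^{(k+1)C/2}$. ZFY obtained this for $k=5$ and $C>\log4$ through two further lemmas. With $k=5$, $C=\log8$, $\pi_0=0.84$ and $\lambda=0.1$, formula (2.3) gives the levels $0.4130$ and $0.0103$, as in their Table 2.

## 4. Discussion

The substance of the comparison theorem is the inequality $M\le M^*$. The original proof separates $M=1$ from $M>1$ and takes a convergent maximizing sequence for $G_1(t)/t$. It then treats a limit at $0$, at $1$ and in the interior. In the last case it differentiates $G_1(t)/t$ to exclude a maximizer above $1/2$, and this is where the support assumption enters.

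All of these steps are replaced by (B.1) and (B.2) below. The first bounds $G_1(t)$ by $M^*t$ on $[0,1/2]$. The second carries the bound to $[1/2,1]$, where $G_1$ grows with slope at most one. It makes no difference whether the suprema are attained, or whether $G_1$ has corners, as it does in Section 3.3.

## Appendix A: Conditions and proof of (2.2)

**Condition M.**

- **M1.** For $j=0,1$, the statistics $T(v)$, $v\in\mathcal V_j$, are i.i.d. with density $f_j$.
- **M2.** The size $k=2m-1\ge3$ is fixed, and $n_0/n\to\pi_0<1$.
- **M3.** For $j=0,1$, the proportion of sites in $\mathcal V_j$ with $N_v\not\subseteq\mathcal V_j$ tends to zero.

This is the model of Theorems 4.4 and 4.5 of ZFY. They list M3 for $j=0$ and use the case $j=1$ tacitly, in asserting $G_1^*=B\circ G_1$ in their equation (B.3). Appendix C shows that the second case follows from the first for the usual neighborhoods, and that for arbitrary neighborhoods the comparison can fail without it. We use M3 only to obtain (2.2).

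**Proof of (2.2).** The event $p^*(v)\le t$ says that at least $m$ of the $k$ neighboring $p$-values are at most $t$. If $N_v\subseteq\mathcal V_j$, its probability is $B(G_j(t))$. By M3, the average of these probabilities over $\mathcal V_j$ tends to $B(G_j(t))$. This identifies $G^{*\infty}$ and, by bounded convergence, $G_0^*$ and $G_1^*$. $\square$

## Appendix B: Proofs of Theorems 3.1 and 3.2

### B.1. Proof of Theorem 3.1

Set $B(t)=t$ for $t>1$, so that $B$ is strictly increasing on $[0,\infty)$.

**Lemma 1.** (I) *$B(t)\le t$ for $t\le1/2$, and $B(t)\ge t$ for $t\ge1/2$.* (II) *$cB(t)\le B(ct)$ for $t\le1/2$ and $c\ge1$.*

**Proof.** The integrand in (2.1) is symmetric about $1/2$ and increases on $[0,1/2]$. Hence $B$ fixes $0$, $1/2$ and $1$, is convex on $[0,1/2]$ and is concave on $[1/2,1]$, which gives I. Part II follows from convexity if $ct\le1/2$; otherwise $cB(t)\le ct\le B(ct)$ by I. $\square$

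By (2.3), the theorem follows from $A^*\le A$ and $M\le M^*$.

*Numerators.* By (a), $T(v)\ge F_1^{-1}(1/2)$ implies $p(v)\le\lambda$, so $G_1(\lambda)\ge1/2\ge\lambda$. Lemma 1(I) gives $B(G_1(\lambda))\ge G_1(\lambda)$ and $B(\lambda)\le\lambda$. Hence $A^*\le A$.

*Denominators.* Put $c=M^*\ge1$, which we may assume finite. For $0<t\le1/2$, the definition of $M^*$ and Lemma 1(II) give
$$B(G_1(t))\le cB(t)\le B(ct),\qquad\text{so}\qquad G_1(t)\le ct.\tag{B.1}$$
A $p$-value above $1/2$ comes from a statistic below $F_0^{-1}(1/2)$, where $f_1\le f_0$. For $t>1/2$, the event $1/2<p(v)\le t$ is therefore no more likely under the alternative than under the null. Thus
$$G_1(t)\le G_1(1/2)+(t-1/2)\le c/2+c(t-1/2)=ct.\tag{B.2}$$
Hence $M\le c=M^*$. $\square$

For Remark 1, note that (a) and $\lambda\le1/4$ give $c\ge B(G_1(\lambda))/B(\lambda)\ge1/(2\lambda)\ge2$. Then $G_1(t)\le1\le ct$ for $t>1/2$, without (b).

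### B.2. Proofs of Theorem 3.2 and Corollary 1

**Lemma 2.** *$M\le\max(M^*,2)$ and $M^*\le M^m$. In particular, $M$ is finite if and only if $M^*$ is finite.*

**Proof.** Inequality (B.1) uses neither (a) nor (b), and $G_1(t)\le2t$ for $t>1/2$. This proves the first bound. For the second, let $M<\infty$, fix $t\in(0,1]$ and put $c=\min(M,1/t)\ge1$. A change of variable in (2.1) gives
$$B(G_1(t))\le B(ct)=\kappa c^m\int_0^t\{y(1-cy)\}^{m-1}\,dy\le M^mB(t).\qquad\square$$

**Proof of Theorem 3.2.** *Part I.* Given $K$, choose $x<x_0$ with $f_1\ge Kf_0$ on $(x,x_0)$, and put $t=1-F_0(x)>0$. Then $G_1(t)\ge\int_x^{x_0}f_1\ge Kt$. Hence $M=\infty$, and Lemma 2 and (2.3) give the claim.

*Part II.* Since $F_1(x_0)=1$, there are $x<x_0$ and $K<\infty$ with $f_1\le Kf_0$ almost everywhere on $(x,\infty)$. Put $\delta=1-F_0(x)>0$. A $p$-value below $\delta$ comes from a statistic above $x$, so $G_1(t)\le Kt$ for $t<\delta$. For $t\ge\delta$ we have $G_1(t)\le t/\delta$. Thus $M$ is finite, and so is $M^*$. Both numerators in (2.3) are positive because $\pi_0>0$ or $G_1(\lambda)<1$. $\square$

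**Proof of Corollary 1.** By Lemma 2 it suffices to show that $M^*\ge M^m$ when $M<\infty$. As $t\to0+$, we have $B(t)\sim\kappa t^m/m$ and $G_1(t)\sim Mt$. Hence $B(G_1(t))/B(t)\to M^m$. $\square$

## Appendix C: The boundary condition M3

This appendix concerns the formulation of the model and is not used in the proofs above.

*The usual neighborhoods.* Suppose that all but $o(n)$ sites belong to at least $k$ neighborhoods. This holds if the relation $w\in N_v$ is symmetric. It also holds on a box with growing sides if the neighborhoods away from the edge are translates of a fixed set.

Assume M2, and M3 for $j=0$. There are at least $kn_1-o(n)$ pairs $(v,w)$ with $w\in N_v\cap\mathcal V_1$, and only $o(n)$ of them have $v\in\mathcal V_0$. Each $v\in\mathcal V_1$ contributes at most $k$ pairs, and at most $k-1$ if $N_v\not\subseteq\mathcal V_1$. The number of sites of the latter kind is therefore $o(n)=o(n_1)$, which is M3 for $j=1$.

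*Arbitrary neighborhoods.* On a growing square, let null and nonnull rows alternate, so that $\pi_0=1/2$, and take $k=3$. Away from the edge, give each null site its two horizontal neighbors and each nonnull site its two vertical neighbors. Use independent statistics from Section 3.3, with $C=\log4$ and $\lambda=1/2$. Then (a), (b), M1, M2 and the case $j=0$ of M3 all hold. However,
$$G_0^*(t)=t^2+2t^2(1-t),\qquad G_1^*(t)=t^2+2t(1-t)\min(4t,1).$$
These give $\sup_tG_1^*(t)/G_0^*(t)=3$ and $G_1^*(1/2)=3/4$, so
$$\alpha_\infty^{\mathrm{FDR}_L}=3/8>1/5=\alpha_\infty^{\mathrm{FDR}}.$$
Thus the case $j=1$ cannot simply be dropped.
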